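# Splines of Minimax Spirality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the largest absolute value of the arc-length derivative of curvature among planar curves of free length. The curves have prescribed position, tangent and curvature at both ends, pass through $n$ given points or gates, and keep their tangents within an angle $\alpha$ of a fixed direction. The curvature may also be bounded. This problem is not convex. For zero end curvatures we prove that every local minimizer is global, for all data, if and only if $\alpha\le\alpha^*\approx52.05^\circ$. In this range there is a solution with finitely many arcs, consisting of at most $n+3$ Euler spirals if it reaches neither bound, and an alternation pattern certifies global optimality. Corresponding results hold for arbitrary end curvatures when $\alpha\le3/4$ radians. This gives a nonlinear counterpart of Karlin's perfect spline theorem. We also characterize the Pareto front between length and spirality. Along it, the two-point fixed-length problem without a curvature bound is shown to be equivalent to a convex problem.

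**Key words.** Minimax spirality, Euler spirals, Perfect splines, Global optimality, Alternation, Pareto front.

**AMS subject classifications.** Primary 49K15, 41A15. Secondary 53A04, 65D17, 90C26.

## 1 Introduction

We seek the planar curve through given points whose curvature changes as slowly as possible. Fix *stations* $0=x_0<x_1<\dots<x_{n+1}=X$ and compact intervals $G_0,\dots,G_{n+1}$, called *gates*. The first and last gates are single points, and the others may be. For a $\mathcal C^2$ graph $\gamma$: $y=y(x)$ with Lipschitz curvature, let $\theta$ be the tangent angle, $\kappa$ the signed curvature, and $\dot\kappa$ its derivative with respect to arc length $t$. We call $\|\dot\kappa\|_\infty$ the *spirality* of $\gamma$. Given $\alpha\in(0,\pi/2)$ and $a\in(0,\infty]$, the problem is

$$
\text{(S)}\ \left\{\begin{array}{rl}
\min & \|\dot\kappa\|_\infty\\[1mm]
\text{s.t.} & y(x_i)\in G_i,\quad i=0,\dots,n+1,\\[1mm]
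& (\theta,\kappa)(0)=(\theta_0,\kappa_0),\quad(\theta,\kappa)(X)=(\theta_f,\kappa_f),\\[1mm]
& |\theta|\le\alpha,\quad|\kappa|\le a .
\end{array}\right.
$$

The length is free. Some restriction on directions is then unavoidable, because two straight tracks can be joined by very large loops of arbitrarily small spirality.

### 1.1 Related problems and relevance

Kaya, Noakes and Schrader [14] introduced minimax spirality as a comfort criterion for roads and railways. They treat two endpoints and a prescribed length, with no bound on $\theta$. From the maximum principle they find that the arcs of an optimal curve are Euler spirals, circular arcs and segments. Their conditions are necessary only and do not bound the number of arcs, and one of their computed curves appears to chatter. They also propose studying the trade-off between spirality and length. Chattering is known to occur for shortest paths with bounded $\dot\kappa$ [4, 7, 16].

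In design practice, interpolants are built from a few Euler spirals [3, 15], with three being used for two-point data [2]. I know of no earlier proof that such curves minimize spirality globally.

The small-slope linearization of Problem (S) is Favard's problem [8] of minimizing $\|y'''\|_\infty$. Glaeser [10] solved the two-point case. Karlin [13] proved that, for $N$ interpolation conditions, a minimizer is given by a spline with $|y'''|$ constant and at most $N-3$ pieces; see also de Boor [5]. Fisher and Jerome [9] showed that all minimizers agree on a core interval. For nonlinear minimax problems, bang–bang necessary conditions are given in [1, 9]. Angle restrictions play a comparable role in the work of Borbély and Johnson on elastic splines [6].

### 1.2 Contribution

Let $\alpha^*\approx0.9085$ be the unique root in $(0,\pi/2)$ of

$$
2\alpha\int_0^1\sin\big(\alpha(1-u^2)\big)\,du=1. \tag{1}
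$$

Theorem 1 applies when $\alpha\le\alpha^*$ and the end curvatures vanish, and also when $\alpha\le3/4$ and the end data are arbitrary. It gives a solution with a sharply bounded number of arcs and a finite certificate of global optimality. It also shows that every local minimizer is global. In particular, a feasible curve made of three spirals with equal $|\dot\kappa|$ is the unique solution of its two-point problem.

Theorem 2 shows that $\alpha^*$ is the exact threshold. Theorem 3 extends the certificate to routes with unrestricted total turning. Theorems 4 and 5 return to the fixed-length problem of [14], under the angle bound, and give the Pareto front and an exact convex reformulation.

The main new tool is a comparison principle for Euler spirals, proved in Section 2. Section 3 treats an auxiliary convex problem. Section 4 combines the two by a fixed point argument, using the Gaussian smoothing familiar from the linear theory [5, 12, 13]. Prescribed length is the subject of Section 5.

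## 2 Reformulation and Comparison Principle

A curve is *admissible* if it satisfies the last two lines of (S), and *feasible* if it also passes through the gates. Let $F_b$ be the set of feasible curves of spirality at most $b$. It is compact in the $\mathcal C^2$ topology, so the minimum $b^*$ of (S) is attained whenever a feasible curve exists. If $b^*=0$, the solution is a segment or a circular arc.

**Assumption 1.** A feasible curve exists, and $b^*>0$.

**Assumption 2.** Either $\alpha\le3/4$, or $\alpha\le\alpha^*$ and $\kappa_0=\kappa_f=0$.

The lemmas need only the following condition, which Assumption 2 implies for every $b>0$:

$$
(\mathrm H_b)\qquad \alpha\le3/4,\quad\text{or}\quad \alpha\le\alpha^*\ \text{ and }\ \kappa^2\le2b(\alpha-|\theta|)\ \text{ at both ends}.
$$

In the second case, the inequality holds at every point of every admissible curve of spirality at most $b$. Indeed, both functions $\theta\pm\kappa^2/(2b)$ are monotone on each maximal interval where $\kappa\neq0$, and their values at its ends lie in $[-\alpha,\alpha]$. Hence $(\mathrm H_b)$ passes to subarcs.

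### 2.1 Reformulation

Put $w=\sin\theta$, $M=\sin\alpha$ and $g(w)=(1-w^2)^{-1/2}$. With primes denoting $d/dx$,

$$
y'=w\,g(w),\qquad w'=\kappa,\qquad w''=\dot\kappa\,g(w).
$$

For a positive continuous function $\rho$, let $K_b(\rho)$ be the convex set of all $w\in W^{2,\infty}(0,X)$ that have the prescribed values of $w,w'$ at both ends and satisfy

$$
|w|\le M,\qquad|w'|\le a,\qquad|w''|\le b\rho .
$$

A curve is admissible with spirality at most $b$ exactly when $w\in K_b(g(w))$.

The following definitions concern $w\in K_b(\rho)$ and a sign $\sigma=\pm1$. When they are applied to a curve, $\rho=g(w)$ and $b$ is its spirality.

* An interval is a *spiral of sign $\sigma$* if $w''=\sigma b\rho$ a.e. on it.
* An interval is a *run of sign $\sigma$* if, at a.e. point of it, $w''=\sigma b\rho$ or $|w'|=a$ or $w=-\sigma M$.
* The function $w$ is a *chain of order $m\ge1$* if $[0,X]$ is the union of consecutive, possibly degenerate, runs $E_j=[\xi_{j-1},\xi_j]$, $0\le j\le m+1$, with alternating signs $\sigma_j$, where $E_0$ and $E_{m+1}$ are spirals.
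* The function $w$ is *braking* if $\kappa_0\ne0$ and $w$ begins with a spiral of sign $-\operatorname{sgn}\kappa_0$ on which it reaches $M\operatorname{sgn}\kappa_0$, or if $w(X-x)$ has the corresponding property.

On a run, $\sigma w'$ is nondecreasing. A run therefore has at most five pieces, in the order circle, spiral, segment, spiral, circle. By passing to a subsequence along which the endpoints of the pieces converge, we see that chains of a given order are closed under $\mathcal C^1$ convergence of $w$, uniform convergence of $\rho$ and convergence of $b$. The same is true of braking functions.

A feasible chain of order $m$ is *alternating* if there are stations $0=z_0<z_1<\dots<z_m=X$ such that the curve passes through the top of the gate at $z_j$ when $\sigma_j=1$, and through the bottom when $\sigma_j=-1$. The intervals $I_j=(z_{j-1},z_j)$ are its *spans*. Necessarily $m\le n+1$. If all gates are points, every feasible chain of order at most $n+1$ is alternating.

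If $y$ is alternating and $\tilde y$ is feasible, then $\sigma_j(y-\tilde y)(z_j)\ge0$ for all $j$. Therefore

$$
\sigma_j\int_{I_j}(y'-\tilde y')\,dx\ge0,\qquad j=1,\dots,m. \tag{2}
$$

### 2.2 Comparison principle

Assume $(\mathrm H_b)$ with $b>0$. Put $\bar\kappa(u)=a$ if $\alpha\le3/4$, and $\bar\kappa(u)=\min\{a,\sqrt{2b(\alpha-u)}\}$ otherwise. Admissible curves of spirality at most $b$ satisfy $|\kappa|\le\bar\kappa(\theta)$. Define

$$
k_h(u)=\min\{\bar\kappa(u),\sqrt{2b(u-h)}\},\qquad T(h,\vartheta)=\int_h^\vartheta\frac{\cos u}{k_h(u)}\,du .
$$

Since $\theta'=\kappa/\cos\theta$, a curve with $|\kappa|\le k_h(\theta)$ needs horizontal width at least $T(h,\vartheta)$ to turn between the angles $h$ and $\vartheta$.

**Lemma 1 (Width of a Turn).** *For each $\vartheta\le\alpha$, the function $T(\cdot,\vartheta)$ is strictly decreasing on $[-\alpha,\vartheta]$.*

*Proof.* Let $h<\vartheta$. Since $\bar\kappa$ is nonincreasing, $k_h(u)$ equals $\sqrt{2b(u-h)}$ up to a point $c\in(h,\vartheta]$, and equals $\bar\kappa(u)$ afterwards. The point $c$ is a piecewise linear function of $h$. Moreover $c-h\le\bar A$, where $\bar A=2\alpha$ if $\alpha\le3/4$ and $\bar A=\alpha$ otherwise. In both cases $\bar A<\pi/2$.

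When $T$ is differentiated, the terms caused by the motion of $c$ cancel. Except at finitely many $h$ we obtain

$$
\partial_hT=-\frac{Q(h,c-h)}{\sqrt{2b}},\qquad Q(h,A):=\frac{\cos(h+A)}{\sqrt A}+\int_0^A\frac{\sin(h+r)}{\sqrt r}\,dr. \tag{3}
$$

Clearly $Q(h,A)>0$ if $h\ge0$ and $h+A<\pi/2$. For fixed $A$, the function $Q$ is a linear combination of $\cos h$ and $\sin h$. Its positivity for $h\in(-\alpha,0]$ therefore follows from $Q(-\alpha,A)\ge0$. Since $\partial_AQ=-\frac12A^{-3/2}\cos(h+A)$, it suffices to prove $Q(-\alpha,\bar A)\ge0$.

For $\bar A=\alpha$ we have

$$
\sqrt\alpha\,Q(-\alpha,\alpha)=1-2\alpha\int_0^1\sin\big(\alpha(1-u^2)\big)\,du, \tag{4}
$$

which is strictly decreasing on $(0,\pi/2)$ and vanishes at $\alpha^*$. For $\bar A=2\alpha$, Taylor's inequalities give

$$
\sqrt{2\alpha}\,Q(-\alpha,2\alpha)=\cos\alpha+4\alpha\int_0^1\sin\big(\alpha(2u^2-1)\big)\,du\ \ge\ 1-\tfrac{11}{6}\alpha^2+\tfrac{6}{35}\alpha^4-\tfrac1{30}\alpha^6 .
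$$

The last expression decreases on $[0,3/4]$ and exceeds $0.017$ at $3/4$. □

**Lemma 2 (Comparison).** *Assume $(\mathrm H_b)$. Let $\gamma$ and $\tilde\gamma$ be admissible, with spirality $b>0$ and at most $b$, respectively. Let $[p,q]$ be a run of $\gamma$ of sign $+1$, and put $d=w-\tilde w$.*

*(C1) If $d(p)\le0$ and $d(q)\le0$, then $d\le0$ on $[p,q]$.*

*(C2) If $d(q)=d'(q)=0$, and $w'<a$ and $w>-M$ a.e. on $[p,q]$, then $d\ge0$ on $[p,q]$.*

*In (C2), if $[p,q]$ is a spiral and $\tilde\gamma$ has spirality less than $b$, then $d>0$ on $[p,q)$.*

The labels (C1) and (C2) also cover the statements obtained by reversing $x$ or changing the sign of $w$.

*Proof.* Suppose (C1) fails. After shrinking the interval, we may assume that $d>0$ on $(p,q)$ and $d(p)=d(q)=0$. Then $\tilde\kappa(p)\le\kappa(p)$ and $\tilde\kappa(q)\ge\kappa(q)$. Also $\theta>-\alpha$ on $(p,q)$, so the run contains no segment. Hence, for some $h_0\le\min\theta$,

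$$
|\kappa|=\min\{a,\sqrt{2b(\theta-h_0)}\}=k_{h_0}(\theta)\quad\text{on }[p,q].
$$

Put $h=\min\{h_0,\min_{[p,q]}\tilde\theta\}$ and $e=\tilde\theta-\tilde\kappa^2/(2b)$. We claim that $e\ge h$. This is clear where $\tilde\kappa=0$. From a point where $\tilde\kappa>0$, move left to the nearest zero of $\tilde\kappa$, or to $p$ if there is none. This does not increase $e$. In the latter case $0<\tilde\kappa(p)\le\kappa(p)$, so $e(p)\ge h_0$. Where $\tilde\kappa<0$, move right instead. This proves the claim, and therefore $|\tilde\kappa|\le k_h(\tilde\theta)$.

If $h<h_0$, then $\tilde\theta$ attains the value $h\ge-\alpha$. Lemma 1 gives the contradiction

$$
q-p\ \ge\ T(h,\theta(p))+T(h,\theta(q))\ >\ T(h_0,\theta(p))+T(h_0,\theta(q))\ \ge\ q-p .
$$

The last inequality holds because $\theta$ has at most one decreasing and one increasing phase, both with $|\kappa|=k_{h_0}(\theta)$.

If $h=h_0$, then $\theta>h_0$ on $(p,q)$, so $\kappa$ does not vanish there. Thus $T(h_0,\theta(x))$ is affine with slope $\pm1$. The function $T(h_0,\tilde\theta(x))$ is 1-Lipschitz and has the same end values. The two functions coincide, which contradicts $d>0$. This proves (C1).

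In (C2), the run consists of an arc with $\kappa=-a$ followed by a spiral $[c,q]$. On the spiral, $d''\ge b(g(w)-g(\tilde w))=r\,d$ for a bounded function $r$. Let $[q_1,q]$ be the largest terminal part of the spiral on which $d=0$.

Suppose $q_1>c$. Variation of constants expresses $d(x)$, for $x$ just left of $q_1$, as the integral over $[x,q_1]$ of $d''-rd\ge0$ against a positive kernel. By the choice of $q_1$, we get $d>0$ there. By (C1), $d>0$ on all of $[c,q_1)$.

In either case $d(c)\ge0$. On the circular arc $d'\le0$, so $d\ge0$ there too. Finally, if $\tilde\gamma$ has smaller spirality, then $q_1=q$. □

**Remark 1.** By the last assertion, if a curve of spirality $b$ is braking, then no admissible curve has smaller spirality: such a curve would violate $|\theta|\le\alpha$. Note also that for $\alpha\le3/4$ the proof of Lemma 2 does not use the end data. □

Given a chain of order $m$, let $I_1,\dots,I_m$ be the open intervals of any partition $0=z_0<\dots<z_m=X$. Call $d$ *strict on $I_j$* if $\sigma_jd>0$ somewhere in $I_j$. Call it *compatible with $I_j$* if it is strict on $I_j$ or vanishes identically there. Inequality (2) implies compatibility.

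**Lemma 3 (Sign Count).** *Let $w$ be a chain with $b>0$, and let $\mathcal D$ be a family of differences $w-\tilde w$, with $\tilde w$ admissible, that satisfy (C1) and (C2). There are no indices $k\le l$ such that*

*(i) one member of $\mathcal D$ is strict on each of $I_k,\dots,I_l$, and*

*(ii) on every other $I_j$, all members are compatible and at least one is strict.*

*Proof.* Let $R_j(d)$ be the statement that, for some $s\ge z_{j-1}$,

$$
\sigma_jd\ge0\quad\text{on }[\min\{\xi_{j-1},s\},\,s].
$$

By (C2), every member satisfies $R_{m+1}$, with $s=X$.

Suppose $R_{j+1}(d)$ holds with the point $s_1$, and $\sigma_jd(s)>0$ for some $s\in I_j$. The point $r=\min\{\xi_j,s_1\}$ then satisfies

$$
s<r\le\xi_j,\qquad\sigma_jd(r)\le0. \tag{5}
$$

We show that $R_j$ holds, with the point $s$, for $d$ and for every member that vanishes on $I_j$. This is trivial if $s\le\xi_{j-1}$. Otherwise take $\sigma_j=1$. By (5) and (C1), $d>0$ on $[\xi_{j-1},s]$. This proves $R_j(d)$ and shows that $w>-M$ on that interval. Also $w'(s)<a$, since otherwise $w'=a$ and $d'\ge0$ on $[s,r]$, contrary to (5). Hence (C2) applies on $[\xi_{j-1},s]$ to each member that vanishes on $I_j$.

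Assume (i) and (ii). By downward induction, all members satisfy $R_{l+1}$, and the member $d$ in (i) satisfies $R_{k+1}$. Choose $s\in I_k$ with $\sigma_kd(s)>0$. Then (5) holds with $j=k$. The same argument from the left end gives $r'\in[\xi_{k-1},s)$ with $\sigma_kd(r')\le0$. This contradicts (C1) on $[r',r]$. □

## 3 An Auxiliary Convex Problem

In this section $\rho$ is fixed, $b>0$, and $K_b=K_b(\rho)$. We write $K_{<b}=\bigcup_{b'<b}K_{b'}$.

**Remark 2.** Properties (C1) and (C2) also hold for $w,\tilde w\in K_b$. On a run of $w$ of sign $+1$, the difference $d$ is nonincreasing on the first circle, convex on the spirals, nonpositive on the segment and nondecreasing on the last circle. Both properties follow, so Lemma 3 applies. □

**Lemma 4 (Linear Costs).** *Let $\psi$ be continuous with finitely many zeros. Suppose it has alternating signs $\sigma_1,\dots,\sigma_m$ on consecutive intervals $J_j=[\zeta_{j-1},\zeta_j]$ covering $[0,X]$. Then every minimizer $w$ of $\int\psi w$ over $K_b$ is a chain of order $m$ with these signs.*

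*Proof.* Let $N_j$ be the set of interior points of $J_j$ at which

$$
\sigma_jw''<b\rho,\qquad|w'|<a,\qquad\sigma_jw>-M .
$$

Call $s\in N_j$ *loose* if it is a density point of $N_j$. Say that it is *tied on the left* if $[\zeta_{j-1},s]$ is a spiral of sign $-\sigma_j$, and define *tied on the right* likewise.

*Claim.* There are no loose points $s_i\in J_i$, $k\le i\le l$, such that $s_k$ is not tied on the left, $s_l$ is not tied on the right, and all the remaining ties hold.

Suppose there are, with $\sigma_k=1$. We first find a compact set $B_-\subset(\zeta_{k-1},s_k)$ of positive measure such that $w''+b\rho$ is bounded away from zero on $B_-$, and

$$
w>-M,\quad w'>-a\quad\text{on }[\min B_-,s_k].
$$

If these two inequalities hold throughout $(\zeta_{k-1},s_k]$, the set exists because $s_k$ is not tied. Otherwise let $x$ be the last point where one of them fails. Then $w'(x)=-a$, or $w(x)=-M$ and $w'(x)=0$. In both cases $w''>0$ on a subset of $(x,s_k)$ of positive measure, and we take $B_-$ there. Choose $B_+\subset(s_l,\zeta_l)$ symmetrically.

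Next choose compact sets $B_i\subset N_i$ of positive measure on which $b\rho-\sigma_iw''$ is bounded away from zero. Take $B_i$ so close to $s_i$ that the convex hull $H_i$ of $B_i\cup\{s_i\}$ lies between $B_-$ and $B_+$, and that $|w'|<a$ and $\sigma_iw>-M$ on $H_i$.

Take a continuous piecewise affine function with corners at the barycentres of $B_-,B_k,\dots,B_l,B_+$. Require it to vanish outside the extreme corners and at $\zeta_k,\dots,\zeta_{l-1}$, and to have sign $-\sigma_i$ at the barycentre of $B_i$. Spread each point mass of its second derivative uniformly over the corresponding set. This changes the function only within the convex hulls of those sets. The resulting function $v$ satisfies $\sigma_iv\le0$ on $J_i$, so $\int\psi v<0$.

We check that $w+\tau v\in K_b$ for small $\tau>0$. The bound on the second derivative holds by the choice of the sets. The other bounds hold by construction on each $H_i$, before $H_k$ and after $H_l$. Between $H_i$ and $H_{i+1}$, say with $\sigma_i=1$, the function $v$ is affine and increasing, with $v(\zeta_i)=0$. There $w'$ first decreases and then increases, so it stays strictly below $a$. Also $w+\tau v$ is concave where $v\le0$ and convex where $v\ge0$, so its bounds follow from those at $H_i$, $\zeta_i$ and $H_{i+1}$. This contradicts minimality and proves the Claim.

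The case $k=l$ shows that every loose point is tied on some side. So each $J_j$ has one of two forms:

* a spiral of sign $-\sigma_j$, a nondegenerate run of sign $\sigma_j$, and a spiral of sign $-\sigma_j$;
* a single spiral of sign $-\sigma_j$.

Label the nondegenerate parts from left to right. In the first form, the three parts receive the labels $j-1,j,j+1$. In the second form, $J_j$ receives $j+1$ if the preceding part has label $j$, and $j-1$ otherwise. A part labelled $i$ is a run of sign $\sigma_i$, and the parts labelled $0$ or $m+1$ are spirals.

The labels can decrease only when an interval of the first form begins with a nondegenerate spiral labelled $j-1$ and the preceding label is $j$. Trace back through intervals of the second form. We reach an interval of the first form that ends with a nondegenerate spiral. Points chosen in these spirals violate the Claim. Hence the labels are nondecreasing, and $w$ is a chain. □

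**Lemma 5 (Rigid End Data).** *If $K_{<b}$ is empty and $K_b$ has more than one element, then every element of $K_b$ is braking.*

*Proof.* For $b'\le b$, let $w^-_{b'}$ have the prescribed initial value and the derivative

$$
\operatorname{sgn}(\kappa_0)\Big(|\kappa_0|-b'\int_0^x\rho\Big)_+ .
$$

Define $w^+_{b'}$ in the same way from the other end.

Suppose $\kappa_0>0$ and $w_b^-$ reaches $M$, first at the point $e$. For $w\in K_b$, the function $w-w_b^-$ is convex on $[0,e]$, has zero initial data and is nonpositive at $e$. It therefore vanishes on $[0,e]$, and $w$ is braking. The same argument covers $\kappa_0<0$ and the other end.

If none of these cases occurs, then for some $b'<b$ both functions $w^\pm=w^\pm_{b'}$ obey the bounds $M$ and $a$. Let $\bar w$ be the average of two distinct elements of $K_b$. At a.e. point where their second derivatives differ, their values and first derivatives also differ. So $\bar w$ satisfies the first two bounds with a uniform margin on some interval $J$, and the third with a uniform margin on a set $B\subset J$ of positive measure.

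Fix a point of $J$. Let $v''$ equal $(w^--\bar w)''$ to its left and $(w^+-\bar w)''$ to its right, plus an affine function times $\mathbf 1_B$. Choose that affine function so that $v$ and $v'$ vanish at both $0$ and $X$. Then $v=w^--\bar w$ before $J$ and $v=w^+-\bar w$ after $J$. For small $\tau>0$ we get $\bar w+\tau v\in K_{<b}$, a contradiction. □

## 4 Classification of Optimal Curves

We use two published results.

*Variation diminishing* [12, Chapter 5, Theorem 3.1]. Let $f$ be bounded, piecewise continuous, supported in $[0,X]$ and not a.e. zero. Its convolution $\Gamma_\varepsilon f$ with the Gaussian density of variance $\varepsilon$ is a nonzero analytic function. If $\Gamma_\varepsilon f$ takes strictly alternating signs $\sigma_1,\dots,\sigma_m$ at increasing points, then $f$ takes the same signs at some increasing points.

*Fixed points* [11]. A set-valued map from a nonempty compact convex subset of a Banach space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

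**Lemma 6 (Existence of an Alternating Solution).** *Under Assumption 1 and $(\mathrm H_{b^*})$, Problem (S) has a solution that is alternating or braking.*

*Proof.* Let $y_*,w_*$ describe any solution, and fix $\varepsilon>0$. The set $\mathcal W=K_B(1)$, with $B=\|w_*''\|_\infty/\cos\alpha$, is compact and convex in $\mathcal C^1$. For $\hat w\in\mathcal W$ put

$$
\rho=g(\hat w),\qquad\omega=\int_0^1g\big(w_*+u(\hat w-w_*)\big)^3du,\qquad Y_i(w)=y_*(x_i)+\int_0^{x_i}\Gamma_\varepsilon[\omega(w-w_*)] .
$$

Consider the convex problem

$$
(\hat{\mathrm S})\qquad\min b\quad\text{s.t.}\quad w\in K_b(\rho),\quad Y_i(w)\in G_i\ \text{ for all } i .
$$

It has $w_*$ as a feasible point. Since $1\le\rho\le1/\cos\alpha$, its solution set $\Sigma(\hat w)$ is a nonempty convex subset of $\mathcal W$. For this problem, alternation refers to the heights $Y_i$.

*Step 1: every $w\in\Sigma(\hat w)$ is alternating or braking.* Let $b$ be the minimum. If $b=0$, then $w$ is a chain of order one, and hence alternating. The same holds if $K_b=\{w\}$, by Lemma 4 with $\psi=1$. By Lemma 5, we may now assume that $K_{<b}$ is nonempty. It is then dense in $K_b$.

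The convex sets $Y(K_{<b})$ and $G=G_1\times\dots\times G_{n+1}$ are disjoint. Separating them gives $\mu\ne0$ such that $w$ minimizes $\mu\cdot Y$ over $K_b$, while $Y(w)$ maximizes $\eta\mapsto\mu\cdot\eta$ over $G$. Thus $Y_i(w)$ is the top of $G_i$ if $\mu_i>0$, and the bottom if $\mu_i<0$.

Let $\sigma_1,\dots,\sigma_m$ be the successive alternating signs of the step function $P=\sum_i\mu_i\mathbf 1_{[0,x_i]}$. In passing from sign $\sigma_j$ to sign $\sigma_{j+1}$, it jumps at some interior station $z_j$ whose multiplier has sign $\sigma_j$. These stations give the required contacts with the gates.

The function $w$ minimizes $\int\psi w$ with $\psi=\omega\,\Gamma_\varepsilon P$. The successive signs of $\psi$ form a subsequence of $\sigma_1,\dots,\sigma_m$. By Lemma 4, after inserting degenerate runs, $w$ is a chain with signs $\sigma_1,\dots,\sigma_m$. Hence it is alternating.

*Step 2: the converse.* Let $w\in K_b(\rho)$ be feasible for $(\hat{\mathrm S})$ and alternating or braking. We may assume $b>0$. If $w$ is braking, then $K_{<b}$ is empty, so $w\in\Sigma(\hat w)$.

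If $w$ is alternating, suppose $\tilde w\in K_b(\rho)$ is feasible and $d=w-\tilde w\ne0$. As in (2), $\sigma_j\int_{I_j}\Gamma_\varepsilon[\omega d]\ge0$. By analyticity, $\Gamma_\varepsilon[\omega d]$ takes the sign $\sigma_j$ somewhere in each $I_j$. Therefore $d$ takes the signs $\sigma_1,\dots,\sigma_m$ at increasing points. For a partition separating these points, this contradicts Lemma 3 with $k=1$ and $l=m$. So $w\in\Sigma(\hat w)$.

*Step 3: a fixed point.* Steps 1 and 2 describe $\Sigma(\hat w)$ by conditions that are preserved in the limit, as noted in Section 2.1. So $\Sigma$ has closed graph, and there is $w_\varepsilon\in\Sigma(w_\varepsilon)$. At this fixed point,

$$
\rho=g(w_\varepsilon),\qquad\omega(w_\varepsilon-w_*)=w_\varepsilon g(w_\varepsilon)-y_*' , \tag{6}
$$

since the derivative of $wg(w)$ is $g(w)^3$. In particular, the spirals of $w_\varepsilon$ are true Euler spirals.

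Let $b_\varepsilon$ be its spirality, and suppose $b_\varepsilon>b^*$. Then $(\mathrm H_{b_\varepsilon})$ holds, and Remark 1 excludes braking. By Lemma 2, the nonzero difference $w_\varepsilon-w_*$ satisfies (C1) and (C2). The argument of Step 2 then gives a contradiction. Hence $b_\varepsilon\le b^*$.

Finally, let $\varepsilon\to0$ along a subsequence on which $w_\varepsilon$ and $b_\varepsilon$ converge and the combinatorial data are constant. By (6), the numbers $Y_i(w_\varepsilon)$ converge to the true heights of the limit curve. That curve is feasible, has spirality at most $b^*$, and is alternating or braking. □

**Lemma 7 (One More Gate).** *Assume $(\mathrm H_b)$. Let $\gamma_0\in F_b$, and let $\gamma_1$ be feasible with spirality less than $b$. Add a gate at a new station $x'$, containing the height of $\gamma_0$ in its interior. Then some feasible curve of spirality less than $b$ passes through the new gate.*

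*Proof.* We use induction on $n$ and may assume $\gamma_0\ne\gamma_1$. Suppose the two curves have the same $(y,\theta,\kappa)$ at an original interior station. Cut there, apply the induction hypothesis to the side containing $x'$, and complete the resulting curve by $\gamma_1$.

Now suppose there is no such station, as is the case when $n=0$, and that the conclusion fails. The enlarged problem then has minimum $b$. By Lemma 6 and Remark 1, it has an alternating solution $w$. Put $d_i=w-w_i$ for $i=0,1$.

On a span that does not have $x'$ as an endpoint, both differences are compatible, by (2). They cannot both vanish there. If they did, each height difference would be constant on the span, with opposite weak signs at its ends, and hence zero. The curves $\gamma_0,\gamma_1$ would then agree everywhere or have the same $(y,\theta,\kappa)$ at an original interior station.

If $x'$ is none of the $z_j$, this contradicts Lemma 3 with $k=l=1$. If $x'=z_k$, then $\gamma_0$ satisfies (2) strictly on $I_k$ and $I_{k+1}$. This contradicts Lemma 3 with $l=k+1$. □

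**Theorem 1 (Classification of Optimal Curves).** *Suppose that Assumptions 1 and 2 hold.*

*(a) Problem (S) has a solution that is alternating or braking. Braking is impossible if $\kappa_0=\kappa_f=0$. If this solution reaches neither $|\theta|=\alpha$ nor $|\kappa|=a$, it consists of at most $n+3$ Euler spirals with $|\dot\kappa|=b^*$.*

*(b) Every feasible braking curve is a solution. An alternating curve of spirality $b$ has a span on which it coincides with every curve in $F_b$. It is therefore a solution if each of its spans contains a piece of a spiral. If $n=0$, it is the only solution.*

*(c) Every feasible curve that is not a solution is a $\mathcal C^2$ limit of feasible curves of smaller spirality. In particular, every local minimizer in the $\mathcal C^2$ topology is global.*

*Proof.* Part (a) follows from Lemma 6, since an alternating chain has $m+2\le n+3$ runs.

In (b), the braking case is Remark 1. For an alternating curve, apply Lemma 3 with $k=l=1$ to its differences from all curves in $F_b$. They are compatible with every span, so there must be a span on which none is strict. There each height difference is constant, with opposite weak signs at the ends, and hence zero.

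For (c), let $\gamma_0$ have spirality $b>b^*$. Starting from a solution, apply Lemma 7 repeatedly to any finite set of new stations, with arbitrarily narrow gates about $\gamma_0$. We obtain feasible curves of spirality less than $b$ that converge to $\gamma_0$ on a dense set. By compactness of $F_b$, they converge in $\mathcal C^2$. □

**Remark 3 (Finitely many arcs in all cases).** A braking spiral that is not the whole curve meets the angle bound with $\kappa=0$. Remove it and solve the remaining problem, in which that end cannot brake. After doing this at most twice we obtain a solution with at most $2n+6$ spirals and finitely many circular arcs and segments. □

**Remark 4 (The bound $n+3$ is attained).** Take a chain of $n+3$ nondegenerate spirals, and put point gates on it at $\xi_1,\dots,\xi_n$. Each span $I_j$ then overlaps $E_j$. By (C2), a difference that vanishes on $I_j$ satisfies $R_j$ and its mirror image. The proof of Lemma 3, applied to a maximal block of spans on which the difference is strict, gives a contradiction. This chain is therefore the only solution. □

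### 4.1 The critical angle

**Theorem 2 (Sharpness).** *Let $\alpha^*<\alpha<\pi/2$ and $a\in(0,\infty]$. There are point gates and end data with $\kappa_0=\kappa_f=0$ for which an alternating curve of $n+3$ spirals is a local, but not a global, minimizer of (S).*

*Proof.* Magnifying the whole configuration makes any curvature bound inactive, so take $a=\infty$. Consider the periodic curve with $\dot\kappa=\pm1$ whose angle oscillates between $\pm A$, and whose switchings occur at $\theta=0$. Place its inflection points on the $x$-axis. Its wavelength is $4W(A)$ and its crests have height $H(A)$, where

$$
W(A)=\int_0^A\frac{\cos u\,du}{\sqrt{2(A-u)}},\qquad H(A)=\sqrt{2A}\int_0^1\sin\big(A(1-u^2)\big)\,du .
$$

The function $H$ is increasing. The calculation giving (3) shows that $W'(A)=Q(-A,A)/\sqrt2$. By (4), $W$ has a strict maximum at $\alpha^*$. We may therefore choose $A<\alpha^*$ and $\lambda>1$ with $\lambda W(\alpha)<W(A)$.

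Let $\gamma$ consist of $N$ periods of the wave with parameter $A$, starting at an inflection point with $\theta=A$. It has $2N+1$ spirals, and $X=4NW(A)$.

Build $\tilde\gamma$ from whole periods of the wave with parameter $\alpha$, magnified by $\lambda$, together with a connecting arc at each end. For a connecting arc, take any smooth graph with $|\theta|\le\alpha$, zero end heights, zero end curvatures and end angles $A$ and $\alpha$. Magnification gives it any sufficiently large width, with spirality less than 1. Thus $\tilde\gamma$ can be given the end data of $\gamma$, with spirality less than 1 and with connecting arcs whose widths are bounded independently of $N$.

Since $\lambda H(\alpha)>H(A)$, the curves cross between each crest of the magnified wave and each adjacent trough. The number of crossings is at least

$$
2N\,\frac{W(A)}{\lambda W(\alpha)}-O(1),
$$

which exceeds $2N$ for large $N$. Use $n=2N-2$ of the crossings as point gates.

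Now $\gamma$ is alternating with $n+3$ spirals. By Theorem 1(b), it is optimal among feasible curves with $|\theta|\le\alpha^*$, and these form a neighbourhood of $\gamma$. But $\tilde\gamma$ is feasible and has smaller spirality. □

### 4.2 Routes that are not graphs

The certificate of optimality needs only local restrictions on direction. Let $P_0,\dots,P_{n+1}$ be points in the plane, with consecutive points distinct, and let $\phi_1,\dots,\phi_{n+1}$ be real numbers. Call a curve a *route* if it visits these points in order, has the prescribed end angles and curvatures, and satisfies

$$
|\theta-\phi_i|\le3/4\quad\text{between }P_{j-1}\text{ and }P_j,\quad\text{whenever }|i-j|\le1 .
$$

Routes may cross themselves and turn through any total angle.

**Theorem 3 (Winding Routes).** *A route consisting of at most $n+3$ Euler spirals with a common value of $|\dot\kappa|$ has the least spirality of all routes.*

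*Proof.* Regard the route $\gamma$ as a chain of order $n+1$, and suppose a route $\tilde\gamma$ has smaller spirality. Between $P_{j-1}$ and $P_j$, pair points with equal abscissa in the direction $\phi_j$. The difference $d=\theta-\tilde\theta$ is then a continuous function of a common parameter. It takes both signs on each span, because the curves meet at both ends of the span without coinciding on it.

We verify (C1). Suppose $d>0$ on an interval $(p,q)$ within a spiral of sign $+1$, with $d(p)=d(q)=0$. This interval contains at most one of the points $P_j$. By Lemma 2, it must contain one.

Then $\gamma$ lies below $\tilde\gamma$ at $p$, in the frame $\phi_j$, and above it at $q$, in the frame $\phi_{j+1}$. The chord of this arc of $\gamma$, minus that of $\tilde\gamma$, is a positive combination of the upward normals of the two frames. It is therefore a positive multiple of the upward normal of some intermediate frame $\phi$. In that frame both arcs are graphs with $|\theta-\phi|\le3/4$, equal widths and equal end angles, and $\gamma$ gains more height. This contradicts (C1) of Lemma 2.

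On the two end spirals, the conclusion of (C2) follows from (C1) and the local argument in the proof of Lemma 2. These are the only facts used in Lemma 3 when $\mathcal D=\{d\}$, $k=1$ and $l=m$. That lemma gives a contradiction. □

## 5 Prescribed Length

Let $\beta(L)$ be the least spirality of a feasible curve of length $L$, with $\beta(L)=\infty$ if there is none. For $n=0$ this is the value of the problem in [14], with the bound $|\theta|\le\alpha$ added. Let $L^*$ be the least length of a solution of (S).

**Theorem 4 (Pareto Front).** *Suppose that Assumptions 1 and 2 hold. The lengths $L\le L^*$ with $\beta(L)<\infty$ form an interval on which $\beta$ is strictly decreasing. The Pareto optimal curves for length and spirality are exactly the fixed-length minimizers with these lengths.*

*Proof.* Every nonempty relatively open and closed subset of $F_b$ contains a local minimizer of (S), and hence a solution, by Theorem 1(c). A component of a compact metric space is the intersection of the open and closed sets containing it. By compactness, every component of $F_b$ contains a solution.

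Let $L_1<L_2\le L^*$ and $\beta(L_1)<\infty$. Then $\beta(L_1)>b^*$. By Theorem 1(c), there is a feasible curve of length less than $L_2$ and spirality $b<\beta(L_1)$. Its component in $F_b$ contains a curve of length at least $L^*$, and therefore one of length $L_2$. So $\beta(L_2)<\beta(L_1)$. Finally, every curve longer than $L^*$ is dominated by a shortest solution of (S). □

For $n=0$, let $\ell$ and $\phi$ be the length and angle of the chord. Assumption 1 implies $|\phi|<\alpha$ and $\ell<L^*$. With $\theta$ as a function of arc length, consider

$$
(\mathrm C_L)\ \left\{\begin{array}{rl}
\min & \|\ddot\theta\|_\infty\\[1mm]
\text{s.t.} & (\theta,\dot\theta)(0)=(\theta_0,\kappa_0),\quad(\theta,\dot\theta)(L)=(\theta_f,\kappa_f),\quad|\theta|\le\alpha,\\[1mm]
& f_\pm(\theta):=\displaystyle\int_0^L\sin(\alpha\pm\theta)\,dt\ \ge\ \ell\sin(\alpha\pm\phi).
\end{array}\right.
$$

Both $f_\pm$ are strictly concave, so this problem is convex. The curve ends at the prescribed point exactly when both inequalities are equalities.

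**Theorem 5 (Exact Convex Reformulation).** *Let $n=0$, $a=\infty$ and $\alpha\le3/4$, and suppose that Assumption 1 holds. For $\ell<L<L^*$, the minimizer of spirality among feasible curves of length $L$ is unique. It is the unique solution of $(\mathrm C_L)$.*

*Proof.* A function equal to $\phi$ except very near the ends satisfies both inequalities strictly. Mixing a solution with such a function, and slightly reparametrizing the interior of $[0,L]$, shows that the value of $(\mathrm C_L)$ is upper semicontinuous in $L$. Compactness gives lower semicontinuity. Hence limits of solutions are solutions.

We use Section 3 with $w=\theta$, $M=\alpha$ and $\rho=1$. Chains and braking retain their geometric meaning. Call a solution of $(\mathrm C_L)$ *exceptional* if it is braking or a chain of order one. This property is preserved in the limit.

A solution $\theta$ with a slack inequality is exceptional. To see this, let its value be $b$ and suppose the $f_-$ inequality is slack. By convexity, $\theta$ also solves the problem without that inequality. If $K_{<b}$ is empty, we argue as in Step 1 of Lemma 6. Otherwise every element of the dense subset $K_{<b}$ violates the $f_+$ inequality, so $\theta$ maximizes $f_+$ over $K_b$. It then maximizes the linearization of $f_+$, whose weight $\cos(\alpha+\theta)$ is positive. By Lemma 4, it is a chain of order one.

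Thus a nonexceptional solution ends at the prescribed point. It is also the only solution: otherwise nearby convex combinations would be nonexceptional solutions with slack inequalities.

Let $U$ be the set of $L\in(\ell,L^*)$ for which there is a nonexceptional solution. It is open, by uniqueness and because limits of exceptional solutions are exceptional. It is also relatively closed. Indeed, a limit of nonexceptional solutions is feasible for (S). If it were exceptional, Theorem 1(b) would make it a solution of (S) shorter than $L^*$.

It remains to show that $U$ is nonempty. Suppose there are exceptional solutions with $L\downarrow\ell$. The function $\cos(\theta-\phi)$ is a positive combination of $\sin(\alpha\pm\theta)$, so the constraints give $\int_0^L\cos(\theta-\phi)\,dt\ge\ell$. Hence $\theta\to\phi$ in measure. The values $b$ tend to infinity, since otherwise the chord would be feasible and $b^*=0$.

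Braking bounds $b$ in terms of the end data, so these solutions are eventually chains of order one. Their spirals have length $O(b^{-1/2})$, because $|\theta|\le\alpha$. Elsewhere they have $|\theta|=\alpha>|\phi|$, a contradiction. Therefore $U=(\ell,L^*)$. □

## 6 Conclusion

Once the length is free and directions are suitably bounded, minimax spirality has a finite theory. Some solution has a number of arcs linear in the number of gates, alternation certifies optimality, and all local minimizers are global. For zero end curvatures, the last two properties hold exactly up to the amplitude $\alpha^*$ at which a periodic wave of Euler spirals has the greatest wavelength. For two endpoints and no curvature bound, the shorter Pareto optimal curves can be found by convex optimization when $\alpha\le3/4$.

The constant $3/4$ for arbitrary end curvatures is not claimed to be optimal. By Theorem 2, the optimal constant for Theorem 1 is at most $\alpha^*$. It also remains open whether the alternation property yields a convergent exchange algorithm for general $n$.
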